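\documentclass[11pt]{article}
\usepackage[margin=1.07in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}

\begin{document}

\title{Asymmetric Disclosure in Auctions with Costly Verification:\\
Two, Three, and Four or More Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian (2026) studies a second-price auction in which the seller gives identical bidders the same experiment and each bidder can then pay to verify her value. We determine how much the seller can gain when the experiments may differ, each signal still depending only on its recipient's value. Let values be i.i.d.\ on $[0,1]$, let verification effort cost $\kappa c(e)$ with $c$ convex and $c'(0)>0$, and let the seller select the verification equilibrium. Symmetric disclosure, in a symmetric equilibrium, gains $O(\kappa)$ over full disclosure. Without symmetry, the largest gain over all priors is, as $\kappa\to0$, of exact order $1$ with two bidders, $\kappa^{2/3}$ with three, and $\kappa$ with any fixed number from four on. The lower bounds for two and three bidders come from staggered partitions, which keep rival bids near the edges of each bidder's pools. The upper bounds come from an approximate conservation law for triples of bidders. With two bidders, the ratio of asymmetric to optimal symmetric revenue is unbounded, even under quadratic costs. With two uniform bidders and a verification fee $\kappa$, the optimal gain is $(1+o(1))\sqrt{2\kappa}/6$.
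\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Can a seller profit from withholding information that bidders could obtain almost for free? When bidders in a second-price auction have no other source of information, \citet{BHMSW2022} show that the best symmetric policy pools high values and reveals the rest. \citet{Tian2026} lets each bidder verify her value at a cost. He proves that every symmetric policy has a unique symmetric verification equilibrium and that a single upper pool need no longer be optimal. In his setting the answer to our question is negative. The convexity behind his uniqueness theorem also implies that the gain over full disclosure is at most proportional to the cost of verification.

That setting gives every bidder the same experiment. Since the bidders share a prior and a cost function, the restriction looks harmless. A small example shows that it is not. Two bidders have values uniformly distributed on $\{0,1,2,3\}$. Tell the first only whether her value is $3$, and tell the second only whether her value is $0$. The first bids $1$ or $3$, and the second bids $0$ or $2$. When the first bids $1$, her value lies between $0$ and $2$. Whatever it is, she is willing to win at price $0$ and to lose at price $2$, so verification is worth nothing to her. The same is true of the second bidder. No verification is therefore an equilibrium at every cost. Revenue is $15/16$, against $14/16$ under full disclosure.

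This paper finds the limits of this device. The answer depends on the number of bidders. For costs $\kappa c(e)$ with $c'(0)>0$, the largest gain over full disclosure, taken over priors on $[0,1]$, policies, and equilibria, has the following order as $\kappa\to0$ with $N$ fixed.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $N=2$ & $N=3$ & $N\ge4$\\
\midrule
Symmetric policy and equilibrium & $\Theta(\kappa)$ & $\Theta(\kappa)$ & $\Theta(\kappa)$\\
Bidder-specific experiments & $\Theta(1)$ & $\Theta(\kappa^{2/3})$ & $\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

The first contribution, in Section~\ref{sec:examples}, is a set of constructions. For two bidders, one prior with a bounded density yields a gain of $1/315$ at every cost, including the quadratic costs in Tian's examples. For other priors, symmetric disclosure earns an arbitrarily small fraction of the attainable revenue. For three bidders, we pool consecutive triples of values and hand the pools to the bidders in rotation. Information is valuable only at the two ends of this chain, while every link adds revenue.

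The second contribution, in Section~\ref{sec:upper}, is the matching upper bound for every prior, policy, and equilibrium. To each triple of bidders we attach a determinant built from the information withheld from them. It changes only where one bidder's bid makes information valuable to another, so it is almost conserved when verification is cheap. It is the angular momentum of a plane curve, and the three-bidder construction makes that curve circle the origin many times. A curvature estimate limits the resulting gain to order $\kappa^{2/3}$. A fourth bidder adds a linear relation that makes every revolution costly.

The third contribution, in Section~\ref{sec:uniform}, concerns uniform values. With two bidders and a verification fee $\kappa$, the optimal gain is asymptotic to $\sqrt{2\kappa}/6$, and two explicit interval partitions attain it to first order. With three or more bidders the gain is $O(\kappa)$.

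Two qualifications apply. First, the large gains need the seller's preferred equilibrium. Proposition~\ref{prop:multiple} shows that our partitions also have an equilibrium with gain $O(\kappa)$, so Tian's uniqueness theorem has no counterpart for bidder-specific experiments. Second, the lower bounds for $N\ge3$ and for uniform values use $c'(0)>0$. The upper bounds and the constant two-bidder gain do not.

\subsection*{Related Literature}

The model and the integral formula for the value of verification are from \citet{Tian2026}, the closest work. Our symmetric benchmark is the tangent inequality for the convex term of his potential.

Interleaved partitions are known from auctions with limited communication. \citet{BNS2007} show that optimal mechanisms with few messages treat two symmetric bidders asymmetrically and use \emph{mutually centered} thresholds: each threshold of one bidder is a conditional mean of the other. See also \citet{Kos2012}. Our two-bidder examples borrow this geometry. The difference is that coarseness must here survive the bidders' option to learn, including in the extreme pools. \citet{BP2007} find asymmetric partitions optimal when the seller designs both the information and the auction and bidders cannot learn. \citet{Board2009} explains why withholding information raises two-bidder revenue. The alignment of private and social incentives to learn, used in Proposition~\ref{prop:multiple}, is due to \citet{BV2002}.

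Inefficiency that survives vanishing learning costs appears, for different reasons, in the bilateral trade model of \citet{RRS2022} and in \citet{PG2024}, where bidders can learn about their rivals. \citet{MM2023} study persuasion of a single receiver who can acquire more information. Among recent auction papers, \citet{Sorokin2026} treats disclosure to bidders who already know an interval containing their value, \citet{Ozbek2026} lets the seller assign costly experiments that bidders cannot supplement, and \citet{LTWZ2026} allow each signal to depend on all values. I know of no earlier bounds on bidder-specific disclosure under covert verification. The analytic tools below, Wronskians and polar angles, are classical in oscillation theory.

Section~\ref{sec:model} sets up the model and states the main theorem. Sections~\ref{sec:examples} and~\ref{sec:upper} prove its lower and upper bounds. Section~\ref{sec:uniform} treats uniform values, and Section~\ref{sec:conclusion} concludes.

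\section{Economic Environment and the Symmetric Benchmark}\label{sec:model}

\subsection{Disclosure, Verification, and Bids}

One object is sold by second-price auction, without reserve, to $N\ge2$ risk-neutral bidders. Their values $v_i$ are independent with common cdf $F$ on $[0,1]$. Atoms are allowed. A \emph{policy} is a publicly announced list of experiments, one for each bidder. Bidder $i$ privately sees a signal that depends only on $v_i$ and on randomization independent across bidders. The policy is \emph{symmetric} if all experiments coincide.

A bidder with posterior $\mu$, of mean $m(\mu)$, privately chooses $e\in[0,1]$ and pays $c(e)$. With probability $e$, independently of everything else, she learns $v_i$. Otherwise she learns nothing more. Throughout, $c$ is convex, nondecreasing, and continuously differentiable, with $c(0)=0$. As in \citet{Tian2026}, she then submits the weakly dominant bid $B_i$, her conditional expected value. The pairs $(v_i,B_i)$ are thus independent across bidders, and $\E[v_i\mid B_i]=B_i$. Let $H_i$ be the cdf of $B_i$. The highest rival bid $Z_i$ has cdf $X_i=\prod_{j\ne i}H_j$.

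Against a known price $t$, learning the value is worth
\begin{equation}\label{eq:kernel}
D_\mu(t)=\int(v-t)_+\,\mu(dv)-(m(\mu)-t)_+
=\begin{cases}\int(t-v)_+\,\mu(dv),&t\le m(\mu),\\ \int(v-t)_+\,\mu(dv),&t\ge m(\mu).\end{cases}
\end{equation}
The value of verification is $A_i(\mu)=\E D_\mu(Z_i)$. If $\mu$ is supported on $[a,b]$, then $D_\mu$ vanishes outside the \emph{open} interval $(a,b)$.

\begin{definition}
An \emph{equilibrium} of a policy is a profile of measurable effort rules such that, for every $i$ and almost every posterior $\mu$ of bidder $i$, the effort $e_i(\mu)$ maximizes $eA_i(\mu)-c(e)$. Its \emph{gain} is
\[
\Gamma=\E B_{(2)}-\E v_{(2)},
\]
where the subscript $(k)$ denotes the $k$th highest. Let $\Gamma_N(F,c)$ be the supremum of $\Gamma$ over all policies and equilibria, and $\Gamma_N^{\rm sym}(F,c)$ the supremum over symmetric policies and symmetric equilibria.
\end{definition}

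Full disclosure earns $\E v_{(2)}$, so the seller in \citet{Tian2026} earns $\E v_{(2)}+\Gamma_N^{\rm sym}(F,c)$. The cost function enters our bounds through two numbers,
\[
\kl=c'(0)\qquad\text{and}\qquad \ku=\max_{e\in[0,1]}(1-e)c'(e)\ \ge\ \kl.
\]
Both scale linearly with $c$. Both equal $\kappa$ for a fee, $c(e)=\kappa e$, and for the strictly convex cost $\kappa(e+e^2/2)$. The quadratic cost $\kappa e^2/2$ has $\kl=0$ and $\ku=\kappa/4$. No verification is an equilibrium whenever $A_i(\mu)\le\kl$ for all bidders and signals, with $A_i$ computed against unverified rival bids.

\subsection{The Value of Unacquired Information}

Define
\begin{equation}\label{eq:D}
D_i(t)=\E(v_i-t)_+-\E(B_i-t)_+=\int_0^t(F-H_i).
\end{equation}
By Jensen's inequality $D_i\ge0$, and $D_i$ vanishes outside $(0,1)$. The information that bidder $i$ ends up without is worth
\begin{equation}\label{eq:L}
L_i=\E(v_i-Z_i)_+-\E(B_i-Z_i)_+=\int D_i\,dX_i=\int_0^1(H_i-F)X_i\,dt
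\end{equation}
to her. Put $L=\sum_iL_i$. The allocation loss is $\Lambda=\E v_{(1)}-\E B_{(1)}$, since $\E B_{(1)}$ is the winner's expected value. Finally, let
\[
S(u_1,\dots,u_N)=\sum_i\prod_{j\ne i}u_j-(N-1)\prod_ju_j .
\]
The price has cdf $S(H_1,\dots,H_N)$, so
\begin{equation}\label{eq:gain}
\Gamma=\int_0^1\bigl[S(F,\dots,F)-S(H_1,\dots,H_N)\bigr]dt.
\end{equation}

\begin{lemma}[Symmetric benchmark]\label{lem:basic}
In every equilibrium, $L_i\le\ku$ and $\Gamma\le\Lambda$, with $\Gamma=\Lambda$ if $N=2$. Moreover, $\Gamma_N^{\rm sym}(F,c)\le N\ku$.
\end{lemma}

\begin{proof}
Conditioning on the signal gives $L_i=\E[(1-e_i)A_i]$. If $e_i<1$, optimality requires $A_i\le c'(e_i)$. Hence
\begin{equation}\label{eq:interim}
(1-e_i(\mu))A_i(\mu)\le\ku\quad\text{for almost every }\mu .
\end{equation}
The sum of the two highest coordinates is a convex function, and it is linear if $N=2$. Jensen's inequality gives $\E[B_{(1)}+B_{(2)}]\le\E[v_{(1)}+v_{(2)}]$, which is $\Gamma\le\Lambda$. If all $H_i$ equal $H$, then $\Lambda=\int(H^N-F^N)\le N\int H^{N-1}(H-F)=L$.
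\end{proof}

\subsection{The Main Result}

\begin{theorem}[Two, three, and four or more bidders]\label{thm:main}
There are constants $C_N$, depending only on $N$, for which the following hold.
\begin{enumerate}
\item There is a prior $F$ with bounded density such that $\Gamma_2(F,c)\ge1/315$ for every $c$.
\item For every $c$ with $\kl\le1/512$,
\[
\tfrac1{64}\,\kl^{2/3}\le\sup_F\Gamma_3(F,c)\le C_3\,\ku^{2/3}.
\]
\item For $N\ge4$ and every $c$ with $\kl\le N^{-2}$,
\[
\tfrac12\,\kl\le\sup_F\Gamma_N(F,c)\le C_N\,\ku .
\]
\end{enumerate}
The upper bounds hold without the restrictions on $\kl$.
\end{theorem}

The lower bound in part 3 is elementary, holds for all $N\ge2$, and uses a symmetric policy. Let $v_i=1$ with probability $\kl$ and $v_i=0$ otherwise, and disclose nothing. Then $A_i=\kl(1-\kl)$, so nobody need verify and revenue is $\kl$. Full disclosure earns at most $N^2\kl^2/2\le\kl/2$. The other bounds are proved in the next two sections.

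\section{Failure of Symmetric Disclosure with Two and Three Bidders}\label{sec:examples}

\subsection{Two Bidders: Making Verification Worthless}

If every rival bid lies on the boundary of a bidder's pool or outside it, she will not pay to learn. For a continuous prior we arrange this with pools that accumulate at both ends of the support.

\begin{proposition}[A gain independent of the cost]\label{prop:two}
Let $F$ have the density that is symmetric about $1/2$ and satisfies
\[
f(v)=4(2-2^kv)^3\qquad\text{for }2^{-k}\le v<2^{1-k},\quad k=2,3,\dots
\]
With two bidders, there is a policy for which no verification is an equilibrium under every $c$, with gain $1/315$.
\end{proposition}

\begin{proof}
List the points $2^{-k}$ and $1-2^{-k}$, $k\ge1$, in increasing order as $(x_k)_{k\in\mathbb Z}$. Call the interval between consecutive points a gap. Each gap has probability equal to its length. Its conditional mean lies one fifth of the way in from the endpoint farther from $1/2$.

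A point $x_k\ne1/2$ separates an outer gap of length $\ell$ from an inner gap of length $2\ell$. Their moments about $x_k$ balance, because $\ell\cdot\frac45\ell=2\ell\cdot\frac15(2\ell)$. At $1/2$ they balance by symmetry. Hence
\[
\E[v\mid x_{k-1}\le v<x_{k+1}]=x_k\qquad\text{for every }k .
\]
Tell bidder 1 which interval $[x_{k-1},x_{k+1})$ with $k$ odd contains her value. Do the same for bidder 2 with $k$ even. Without verification, bidder 1 bids only odd-numbered points and bidder 2 only even-numbered points. No pool has a rival bid in its interior, so every $A_i(\mu)$ is zero.

If the values lie in different gaps, the higher value wins. If they lie in the same gap, the winner does not depend on their positions in it. Let $U,U'$ be independent with density $4(1-u)^3$ on $[0,1]$. Then
\[
\E(U-U')_+=\int_0^1\bigl[(1-u)^4-(1-u)^8\bigr]du=\frac4{45},
\]
so a gap of length $\ell$ contributes $4\ell^3/45$ to $\Lambda$. Therefore $\Gamma=\Lambda=\frac4{45}\cdot2\sum_{k\ge2}8^{-k}=\frac1{315}$.
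\end{proof}

This proves part 1 of Theorem~\ref{thm:main}. With cost $\kappa e^2/2$, the example meets all of Tian's assumptions except symmetry of the policy, and symmetric policies gain at most $\kappa/2$. Symmetry can also cost almost all of the revenue.

\begin{proposition}[Unbounded revenue ratio]\label{prop:ratio}
For $N=2$ and every $K$, there is a four-point prior such that, whenever $\ku$ is small enough, some policy has an equilibrium with more than $K$ times the optimal symmetric revenue.
\end{proposition}

\begin{proof}
Give the values $0<x_1<x_2<x_3$ the probabilities $p,\varepsilon,\varepsilon^2,\varepsilon^3$, where $p=1-\varepsilon-\varepsilon^2-\varepsilon^3$. Set $x_2-x_1=px_1/\varepsilon^2$ and $x_3-x_2=px_1/\varepsilon^4$, and choose $x_1$ so that $x_3=1$. The pool $\{0,x_1,x_2\}$ has mean $x_1$, and the pool $\{x_1,x_2,x_3\}$ has mean $x_2$. Give the first to bidder 1 and the second to bidder 2, and reveal each bidder's remaining value. Verification is worthless, and revenue is at least $\varepsilon x_1$. Full disclosure earns
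\[
x_1(1-p)^2+(x_2-x_1)(\varepsilon^2+\varepsilon^3)^2+(x_3-x_2)\varepsilon^6=(3+o(1))\varepsilon^2x_1 .
\]
If $\ku\le\varepsilon^2x_1$, Lemma~\ref{lem:basic} bounds symmetric revenue by $(5+o(1))\varepsilon^2x_1$. Take $\varepsilon$ small.
\end{proof}

\subsection{Three Bidders: Pools in Rotation}

With three bidders, the center of a pool must be avoided by two rivals. One of them can pool that value downward and the other can pool it upward. This works at every point of a chain except near its ends.

\begin{proposition}[The three-bidder chain]\label{prop:three}
If $N=3$ and $0<\kl\le1/512$, there are a finitely supported prior and a policy for which no verification is an equilibrium with gain at least $\kl^{2/3}/64$.
\end{proposition}

\begin{proof}
Let $n=\lfloor\kl^{-1/3}/2\rfloor\ge4$ and $\gamma=\kl/8$. The prior has atoms $0=x_1<\dots<x_n$ with masses and spacings
\[
p_1=\frac34,\qquad p_2=\dots=p_{n-1}=\frac1{8(n-2)},\qquad p_n=\frac18,\qquad
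\ell_k=x_{k+1}-x_k=\frac{\gamma}{p_kp_{k+1}} .
\]
Every mass is at least $1/(8n)$, so $x_n\le64\gamma n^3\le1$. For $2\le k\le n-1$, give the pool $\{x_{k-1},x_k,x_{k+1}\}$ to the bidder whose index is congruent to $k$ modulo $3$. Each bidder's pools are disjoint. Reveal to her all values outside them. Pool $k$ has mean $x_k$, because
\begin{equation}\label{eq:balance}
p_{k-1}\ell_{k-1}=p_{k+1}\ell_k=\gamma/p_k .
\end{equation}

\emph{Incentives.} Without verification, all bids lie in $\{x_1,\dots,x_n\}$. By \eqref{eq:kernel}, the owner $i$ of pool $k$ values verification at
\[
\frac{\gamma}{p_k(p_{k-1}+p_k+p_{k+1})}\,\Pr(Z_i=x_k).
\]
For $3\le k\le n-2$, her two rivals own pools $k-1$ and $k+1$, both of which contain $x_k$. Neither rival ever bids $x_k$, and the value is zero. For $k\in\{2,n-1\}$, exactly one rival can bid $x_k$, and does so with probability $p_k$. These two pools have mass at least $1/8$, so the value is at most $8\gamma=\kl$.

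\emph{Revenue.} Put $u_k=F(x_k)$. On $[x_k,x_{k+1})$, the difference $y_i=H_i-F$ equals $p_{k+1}$ for the owner of pool $k$ and $-p_k$ for the owner of pool $k+1$, when these pools exist. All other $y_i$ vanish there. Since at least one $y_i$ is zero,
\[
S(H_1,H_2,H_3)-S(F,F,F)=2F(1-F)\sum_iy_i+(1-2F)\sum_{i<j}y_iy_j .
\]
By \eqref{eq:gain} and \eqref{eq:balance}, the linear terms of pool $k$ contribute
\[
\frac{2\gamma}{p_k}\bigl[u_{k-1}(1-u_{k-1})-u_k(1-u_k)\bigr]=\gamma\bigl[(2u_{k-1}-1)+(2u_k-1)\bigr]
\]
to $\Gamma$. The product term contributes $-\gamma(2u_k-1)$ for each $2\le k\le n-2$. Summing, and using $u_k\ge3/4$ and $n-1\ge\kl^{-1/3}/4$,
\[
\Gamma=\gamma\sum_{k=1}^{n-1}(2u_k-1)\ge\frac{\gamma(n-1)}2\ge\frac{\kl^{2/3}}{64}.\qedhere
\]
\end{proof}

\begin{remark}[Densities and a fixed prior]
Atoms are not essential. Build the chain for $\kl/2$, replace $v_i$ by $(1-\varepsilon)v_i+\varepsilon\xi_i$ with $\xi_i$ independent and uniform on $[0,1]$, and disclose $\xi_i$ to bidder $i$. The gain and every $A_i(\mu)$ change by $O(\varepsilon)$.

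The prior above depends on $\kl$, but a fixed prior loses only logarithmic factors. The calculation is unchanged if there is further, fully revealed mass outside $[x_1,x_n]$. For each $j\ge2$, take a chain with $n=2^j$, masses multiplied by $1/(4j^2)$, and $\gamma=2^{-10}j^{-6}8^{-j}$. It has length at most $j^{-2}$, so the chains fit in disjoint subintervals of $(0,1)$. Put the remaining mass, which exceeds $3/4$, at zero. Pooling only along chain $j$ gives $A_i\le8^{-j}$ and $\Gamma\ge2^{-12}j^{-6}4^{-j}$. For this one prior, $\Gamma_3(F,c)$ is at least a constant times $\kl^{2/3}/\log^6(1/\kl)$ for all small $\kl>0$.
\end{remark}

\subsection{Equilibrium Multiplicity}

Under these policies a bidder stays uninformed because her rivals do. The next result shows that large gains come with a second equilibrium.

\begin{proposition}[A low-gain equilibrium]\label{prop:multiple}
Every policy with at most countably many signals has an equilibrium with $\Gamma\le Nc(1)$. In particular, the policy of Proposition~\ref{prop:two} has equilibria with different revenues when $c(e)=\kappa e^2/2$ and $0<\kappa<1/315$.
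\end{proposition}

\begin{proof}
Bidder $i$'s expected payoff is $\E B_{(1)}-\E Z_i-\E c(e_i)$, and $Z_i$ does not depend on her effort. So any maximizer of $\E B_{(1)}-\sum_j\E c(e_j)$ is an equilibrium. By dominated convergence this function is continuous on the compact product space of effort profiles, so a maximizer exists. Comparing it with the profile $e\equiv1$ gives $\Lambda\le Nc(1)$. Now use $\Gamma\le\Lambda$.
\end{proof}

\section{Limits of Asymmetric Disclosure with Three or More Bidders}\label{sec:upper}

Since $L\le N\ku$, the upper bounds in Theorem~\ref{thm:main} follow from an inequality that does not mention costs or equilibrium.

\begin{theorem}[Revenue and unacquired information]\label{thm:upper}
Let $(v_i,B_i)$, $i=1,\dots,N$, be independent pairs in $[0,1]^2$. Suppose that the $v_i$ have a common distribution and that $\E[v_i\mid B_i]=B_i$. Then $\Gamma\le CL^{2/3}$ if $N=3$, and $\Gamma\le CL$ if $N\ge4$, where $C$ depends only on $N$.
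\end{theorem}

In this section $N\ge3$, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $N$. We repeatedly use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

\subsection{Splitting the Range of Bids}

Replace $(v_i,B_i)$ by $(1-\varepsilon)(v_i,B_i)+\varepsilon(\xi_i,\xi_i)$, where the $\xi_i$ are independent draws from a smooth density compactly supported in $(0,1)$. The hypotheses are preserved, and $\Gamma$ and $L$ converge as $\varepsilon\to0$. We may therefore assume that $F$ and all $H_i$ are smooth and vanish at $0$. Write $h_i=H_i'$. Then
\[
D_i'=F-H_i\in[-1,1],\qquad D_i''=F'-h_i,\qquad
L=\sum_{i\ne j}\int_0^1D_i\,h_j\prod_{l\ne i,j}H_l\,dt .
\]

Let $U=\min_iH_i$, and let $i(t)$ be the least index attaining this minimum. On the set $\{1/64\le U\le1/32\}$, which has $dU$-measure $1/64$, the last formula gives $\int\sum_{j\ne i(t)}D_j\,dU\lesssim L$. So the integrand is $\lesssim L$ at some point $\tau$ of this set. Number the bidders so that $i(\tau)=1$. Then
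\begin{equation}\label{eq:tau}
H_1(\tau)\le\tfrac1{32},\qquad \min_iH_i(\tau)\ge\tfrac1{64},\qquad D_j(\tau)\lesssim L\quad(j\ge2),
\end{equation}
and the second of these inequalities implies
\begin{equation}\label{eq:cross}
\sum_{i\ne j}\int_\tau^1D_i\,dH_j\lesssim L .
\end{equation}

Next we replace bidder 1's bid by her value. If $Z'$ is her second-highest rival bid and she bids $b$, the price is $Z'+(b-Z')_+-(b-Z_1)_+$. The replacement thus lowers expected revenue by $\E D_1(Z_1)-\E D_1(Z')\le L_1$. Hence
\begin{equation}\label{eq:g}
\Gamma\le L+\int_0^1g\,dt,\qquad\text{where }g=S(F,F,\dots,F)-S(F,H_2,\dots,H_N).
\end{equation}
With $G_l=\lambda F+(1-\lambda)H_l$, we have
\begin{equation}\label{eq:phi}
g=\sum_{j\ge2}(F-H_j)\,\varphi_j,\qquad
\varphi_j=\int_0^1\partial_jS(F,G_2,\dots,G_N)\,d\lambda .
\end{equation}
Here $\partial_jS$ is the probability that exactly one bidder other than $j$ bids above $t$. So $0\le\varphi_j\le1$, and $\varphi_j$ is a polynomial in $F$ and the $H_l$ with $l\ne1,j$. We bound the integral of $g$ separately above and below $\tau$.

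\subsection{High Bids: An Approximate Conservation Law}

Fix three bidders, and let $\mathbf D(t)\in\mathbb R^3$ be the vector of their functions $D_i$. Let $z(t)$ be its orthogonal projection on the plane perpendicular to $\one=(1,1,1)$. Write $\times$ for the scalar cross product in that plane. With the appropriate orientation, define
\[
J=\det(\one,\mathbf D,\mathbf D')=\sqrt3\;z\times z',\qquad
\Omega=\int_\tau^1\frac{J^2}{|z|^2}\,dt .
\]
Quotients are taken to be zero where $z=0$. The prior is common to the bidders, so it disappears under the projection:
\begin{equation}\label{eq:force}
z''=\sum_jh_j\,n_j ,
\end{equation}
where $n_j$ is minus the projection of the $j$th coordinate vector. The three vectors $n_j$ make angles $2\pi/3$ with each other.

\begin{lemma}[Rotation]\label{lem:rotation}
For every triple, both $\sup_{[\tau,1]}|J|$ and $\int_\tau^1|J'|$ are $\lesssim L$. Moreover, $\Omega\lesssim L^{2/3}$, and $\Omega\lesssim L$ if $N\ge4$.
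\end{lemma}

\begin{proof}
The proof uses only \eqref{eq:cross}, which treats all bidders alike, so we call the three bidders $1,2,3$. We have $J'=-\det(\one,\mathbf D,(h_1,h_2,h_3))$. The coefficient of $h_l$ is $\pm(D_i-D_j)$, where $\{i,j,l\}=\{1,2,3\}$. Hence $|J'|\le\sum_{i\ne j}D_ih_j$. Since $J(1)=0$, the first claim follows from \eqref{eq:cross}.

\emph{The bound $L^{2/3}$.} For $\delta>0$, the function $r=(|z|^2+\delta)^{1/2}$ satisfies
\[
r''=\frac{z\cdot z''}{r}+\frac{|z'|^2r^2-(z\cdot z')^2}{r^3}\ge-|z''|+\frac{(z\times z')^2}{r^3}.
\]
Also $|r'|\le|z'|\le\sqrt3$, and $\int|z''|\le3$ by \eqref{eq:force}. Integrating and letting $\delta\downarrow0$ gives $\int_\tau^1J^2/|z|^3\lesssim1$. Therefore $\int_\tau^1(|J|/|z|)^3\lesssim L$, and H\"older's inequality yields $\Omega\lesssim L^{2/3}$.

\emph{A fourth bidder.} Let $N\ge4$ and $\widetilde{\mathbf D}=(D_1,\dots,D_4)$. Define $a(t)\in\mathbb R^4$ by
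\[
a\cdot x=\det(\one,\widetilde{\mathbf D},\widetilde{\mathbf D}',x)\qquad(x\in\mathbb R^4).
\]
Up to sign, $a_i$ is the determinant $J$ of the triple that omits bidder $i$. So $|a_4|=|J|$, and $a$ has supremum and total variation $\lesssim L$ on $[\tau,1]$. Put $\alpha=|a_1|+|a_2|+|a_3|$. From $a\cdot\one=0$ we get $|a_4|\le\alpha$. From $a\cdot\widetilde{\mathbf D}=0$ we then get $|a_i|D_i\le\alpha\sum_{j\ne i}D_j$. Since $|z|\le D_1+D_2+D_3$,
\begin{equation}\label{eq:fourth}
|a_i|\,|z|\le2\alpha\sum_{j\ne i}D_j\qquad(i=1,2,3).
\end{equation}
Split $|J|=\omega_1+\omega_2+\omega_3$, where $\omega_i=|a_i|\,|a_1+a_2+a_3|/\alpha$, and $\omega_i=0$ if $\alpha=0$. As a function of $(a_1,a_2,a_3)$, each $\omega_i$ is positively homogeneous of degree one and Lipschitz on the unit sphere, hence Lipschitz. So it also has supremum and total variation $\lesssim L$ on $[\tau,1]$.

Consider a component of $\{t\in(\tau,1):J>0\}$. On it $z$ and $z'$ are nonzero, and they have smooth polar angles $\theta$ and $\psi$ with $0<\psi-\theta<\pi$. Moreover,
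\[
\frac{J^2}{|z|^2}=\sqrt3\sum_i\omega_i\,\theta',\qquad
\psi'=\sum_jh_j\,\frac{z'\times n_j}{|z'|^2}.
\]
Fix $i$. For each $j$, the directions of $z'$ with $z'\times n_j\le0$ form a half circle. The two half circles with $j\ne i$ share an arc of length $\pi/3$. Choose a fixed smooth function $\beta_i\ge0$ on the circle, supported on this arc, with average $1$. Then $\beta_i(\psi)\psi'\lesssim h_i/|z'|$. The function
\[
\chi=\theta-\psi+\int_0^\psi(1-\beta_i)
\]
is bounded by an absolute constant, because the integral is periodic in $\psi$. It satisfies $\theta'=\chi'+\beta_i(\psi)\psi'$. Using $|J|\le\sqrt3|z||z'|$ and \eqref{eq:fourth},
\[
0\le\omega_i\theta'\le\omega_i\chi'+C\,\frac{|a_i|}{\alpha}\,\frac{|J|}{|z'|}\,h_i
\le\omega_i\chi'+C'\sum_{j\ne i}D_jh_i .
\]
Integrate the first term on the right by parts, over compact intervals that exhaust the component. The boundary terms vanish in the limit, since $\omega_i\le|J|$, except possibly at $\tau$, where the term is $\lesssim L$. Summing over components gives
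\[
\int_{\{J>0\}\cap(\tau,1)}\omega_i\theta'\lesssim L+\int_\tau^1|\omega_i'|+\sum_{j\ne i}\int_\tau^1D_j\,dH_i\lesssim L .
\]
Reversing the orientation of the plane handles $\{J<0\}$. Thus $\Omega\lesssim L$.
\end{proof}

We now pass from rotation to revenue. For the fixed triple, let $M$ be the median and $M_0$ the minimum of the three functions $D_i$. Put
\[
s=M-M_0,\qquad T=\int_\tau^1(s')^2\,dt .
\]

\begin{lemma}[From rotation to revenue]\label{lem:high}
For every triple, $T\lesssim L+\Omega$. Moreover, $\int_\tau^1g\lesssim L+\max T$, where the maximum is over triples.
\end{lemma}

\begin{proof}
All integrals are over $[\tau,1]$. For each member $i$ of the triple, $M\le\sum_{j\ne i}D_j$. At least two members differ from bidder 1. So \eqref{eq:tau} and \eqref{eq:cross} give
\begin{equation}\label{eq:M}
M(\tau)\lesssim L,\qquad\int M\,d\Sigma\lesssim L,
\end{equation}
where $\Sigma$ is the sum of the three cdfs $H_i$.

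\emph{Step 1.} Let $\rho=\max_{i,j}(D_i-D_j)$ be the range of the triple, so that $\rho\ge|z|$ and $0\le s\le\rho$. The function $q=s^2/\rho$, set to zero where $\rho=0$, is Lipschitz and satisfies $0\le q\le M$. Expanding the determinant gives $|J|=|\rho s'-s\rho'|$ almost everywhere. Hence
\[
(s')^2=q'\rho'+\frac{J^2}{\rho^2}\quad\text{a.e.},
\]
with all terms zero almost everywhere on $\{\rho=0\}$. The function $\rho+\int_0^t\Sigma$ is a maximum of functions with nondecreasing derivatives $H_j-H_i+\Sigma$. It is therefore convex, and $d\rho'\ge-d\Sigma$. As $|\rho'|\le1$ and $q(1)=0$,
\[
\int q'\rho'=-q(\tau)\rho'(\tau+)-\int_{(\tau,1)}q\,d\rho'\le M(\tau)+\int M\,d\Sigma\lesssim L .
\]
This proves $T\lesssim L+\Omega$.

\emph{Step 2.} Let $H_*$ be the median of the three cdfs, so that $0\le dH_*\le d\Sigma$. Then $w=F-H_*$ is the median of the three derivatives $D_i'$. Integration by parts and \eqref{eq:M} give
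\begin{equation}\label{eq:median}
\int M\,dF=\int M\,dH_*-M(\tau)w(\tau)-\int M'w\le CL-\int M'w .
\end{equation}
The median of three numbers lies between any two of them. So $w$ lies between $M'$ and $M_0'$ almost everywhere, and is within $|s'|$ of both. In particular, $-M'w\le-w^2+|s'||w|\le\frac12(s')^2-\frac12w^2$. It follows that $\int M\,dF+\int w^2\lesssim L+T$, and then that
\begin{equation}\label{eq:energy}
\int M\,dF+\int(M')^2+\int(M_0')^2\lesssim L+T .
\end{equation}

\emph{Step 3.} Let $j\ge2$. Take a triple containing $j$, and let $l$ be another member. The function $Y=\min\{D_j,D_l\}$ equals $M$ or $M_0$ at each point. Since $dF=dH_l+dD_l'$,
\[
\int D_j\,dF=\int D_j\,dH_l-D_j(\tau)D_l'(\tau)-\int D_j'D_l'\le CL-\int D_j'D_l' .
\]
Almost everywhere $(Y'-D_j')(Y'-D_l')=0$, that is, $-D_j'D_l'=(Y')^2-Y'D_j'-Y'D_l'$. For $i\in\{j,l\}$,
\[
-\int Y'D_i'=Y(\tau)D_i'(\tau)+\int Y\,(dF-dH_i)\le M(\tau)+\int M\,dF .
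\]
With \eqref{eq:energy}, this gives $\int D_j\,dF\lesssim L+T$. Finally, \eqref{eq:phi} and \eqref{eq:cross} yield
\[
\int g=\sum_{j\ge2}\Bigl[-D_j(\tau)\varphi_j(\tau)-\int D_j\,d\varphi_j\Bigr]
\lesssim\sum_{j\ge2}\int D_j\Bigl(dF+\sum_{l\ne j}dH_l\Bigr)\lesssim L+\max T.\qedhere
\]
\end{proof}

\subsection{Low Bids: Pooling Does Not Pay}

Below $\tau$ a bid may have little chance of being the highest, so $L$ need not control the integrals in \eqref{eq:cross}. We use instead the fact that pooling low values tends to reduce revenue. Write $\Du=\max_{j\ge2}D_j$ and $\Dl=\min_{j\ge2}D_j$.

\begin{lemma}[The lowest quartile]\label{lem:quartile}
If $F(x)\le1/4$, then $\int_0^xg\lesssim F(x)\Du(x)$.
\end{lemma}

\begin{proof}
We first show that the polynomial $\varphi_j$ is nondecreasing in each argument on the region $0\le F\le1/4$, $0\le H_l\le1$. Let $l$ range over the $N-2$ indices other than $1$ and $j$. Put $P=\prod_lG_l$, and let $P_l$ be this product without the factor $G_l$. The integrand in \eqref{eq:phi} is
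\[
(1-F)P+F\sum_l(1-G_l)P_l .
\]
Its derivative in $G_l$ is at least $(1-2F)P_l\ge0$. This proves monotonicity in $H_l$, and it gives
\[
\frac{\partial\varphi_j}{\partial F}\ge\int_0^1\Bigl(-P+\sum_l\bigl[1-G_l+\lambda(1-2F)\bigr]P_l\Bigr)d\lambda .
\]
Integrating by parts in $\lambda$, we have $\int_0^1P\,d\lambda=F^{N-2}+\int_0^1\lambda\sum_l(H_l-F)P_l\,d\lambda$. Now $\lambda(H_l-F)\le\lambda(1-F)\le1-G_l$ and $P_l\ge(\lambda F)^{N-3}$. Therefore
\[
\frac{\partial\varphi_j}{\partial F}\ge F^{N-3}\Bigl(-F+(1-2F)\frac{N-2}{N-1}\Bigr)\ge0 .
\]

Since $0\le\Du(x)\le\int_0^xF$, there is $u\in[0,F(x)]$ with $\int_0^x(F-u)_+=\Du(x)$. Choose $t_0\in[0,x]$ with $F(t_0)=u$. Put $\widehat F=\min\{F,u\}$ and $\widehat D_j(t)=\int_t^x(H_j-\widehat F)$ for $j\ge2$. For $t\le t_0$,
\[
\widehat D_j(t)=D_j(t)-D_j(x)+\Du(x)\ge0 .
\]
On $[t_0,x]$ the function $\widehat D_j$ is concave and vanishes at $x$, so it is nonnegative there too. Define $\widehat g$ and $\widehat\varphi_j$ with $\widehat F$ in place of $F$. By the first paragraph, $\widehat\varphi_j$ is nondecreasing in $t$. Hence
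\[
\int_0^x\widehat g=\sum_{j\ge2}\int_0^x\widehat D_j'\,\widehat\varphi_j
=\sum_{j\ge2}\Bigl[-\widehat D_j(0)\widehat\varphi_j(0)-\int_0^x\widehat D_j\,d\widehat\varphi_j\Bigr]\le0 .
\]
Because $S$ is nondecreasing in each argument, on $[0,x]$ we have
\[
g-\widehat g\le S(F,\dots,F)-S(\widehat F,\dots,\widehat F)\le N(N-1)F(x)^{N-2}(F-u)_+ .
\]
Integrating proves the lemma.
\end{proof}

It remains to extend this bound to $\tau$. The difficulty is that $F(\tau)$ may be large, since bidder 1 may pool many low values into a high bid.

\begin{lemma}[All bids below $\tau$]\label{lem:low}
We have $\int_0^\tau g\lesssim L$.
\end{lemma}

\begin{proof}
Write $\bar H_j=H_j(\tau)$ for $j\ge2$. The set where $F>\bar H_j$ is a final segment of $[0,\tau]$, and $D_j'\ge F-\bar H_j$ on it. Since $D_j\ge0$,
\begin{equation}\label{eq:excess}
\int_0^\tau(F-\bar H_j)_+\le D_j(\tau)\lesssim L .
\end{equation}

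\emph{Case 1: $F(\tau)\le1/4$, or $\bar H_j\le1/5$ for some $j\ge2$.} Let $x$ be the largest point of $[0,\tau]$ with $F(x)\le1/4$. Either $x=\tau$, or $\tau-x\lesssim L$ by \eqref{eq:excess}. So $\Du(x)\le\Du(\tau)+\tau-x\lesssim L$. Lemma~\ref{lem:quartile} and $g\le1$ finish this case.

\emph{Case 2: $F(\tau)>1/4$ and $\bar H_j>1/5$ for all $j\ge2$.} We first show that bidders $2,\dots,N$ look alike just below $\tau$. Choose $\sigma<\tau$ with $F(\sigma)=1/16$. By \eqref{eq:tau}, $D_1(t)\ge(t-\sigma)/32$ on $[\sigma,\tau]$. For $j\ge2$ it follows that
\begin{equation}\label{eq:flat}
5^{2-N}\int_\sigma^\tau(\bar H_j-H_j)\le\int_\sigma^\tau\bigl(X_1(\tau)-X_1\bigr)=\int_\sigma^\tau(t-\sigma)\,dX_1\le32L_1 .
\end{equation}
For the triple $\{1,j,l\}$, \eqref{eq:tau} gives $|J(\tau)|=D_1(\tau)|\bar H_j-\bar H_l|+O(L)$. By Lemma~\ref{lem:rotation}, $(\tau-\sigma)|\bar H_j-\bar H_l|\lesssim L$. With \eqref{eq:flat}, this gives $\int_\sigma^\tau|H_j-H_l|\lesssim L$. Since $\Du(\tau)\lesssim L$,
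\begin{equation}\label{eq:alike}
\Du-\Dl\lesssim L\quad\text{on }[\sigma,\tau].
\end{equation}

Let $U_1=\min_{j\ge2}H_j$. The set $\{1/10\le U_1\le1/5\}$ lies below $\tau$ and has $dU_1$-measure $1/10$. At a point of this set, let $l$ attain the minimum and take $j\notin\{1,l\}$. Then $X_1'\ge10^{2-N}h_l$ and $X_j'\ge10^{3-N}H_1h_l$. Hence the integral of $D_1+H_1\Dl$ against $dU_1$ over the set is $\lesssim L$. So there is $y<\tau$ with
\begin{equation}\label{eq:y}
U_1(y)\ge\tfrac1{10},\qquad D_1(y)+H_1(y)\Dl(y)\lesssim L .
\end{equation}

We claim that $\Du(y)\lesssim\Dl(y)+L$. If $y\ge\sigma$, this follows from \eqref{eq:alike}. If $y<\sigma$, then $-1\le D_j'\le\frac1{16}-\frac1{10}<0$ on $[y,\sigma]$ for every $j\ge2$. Thus $\sigma-y\lesssim\Dl(y)$ and $\Dl(\sigma)\le\Dl(y)$. The claim then follows from $\Du(y)\le\Du(\sigma)+\sigma-y$ and \eqref{eq:alike}. Combining it with \eqref{eq:y},
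\begin{equation}\label{eq:y2}
H_1(y)\Du(y)\lesssim L .
\end{equation}

Let $x$ be the largest point of $[0,y]$ with $F(x)\le2H_1(y)$. Note that $F(x)\le1/16$. We integrate $g$ over three intervals.

On $[y,\tau]$, \eqref{eq:phi} gives $g\le\sum_{j\ge2}(F-H_j)_+$. This sum vanishes at points of $[y,\tau]$ below $\sigma$. Its integral over $[\sigma,\tau]$ is $\lesssim L$ by \eqref{eq:excess} and \eqref{eq:flat}.

On $(x,y]$, we have $F>2H_1$, so $\int_x^yF\le2D_1(y)\lesssim L$. Since $g\le S(F,\dots,F)\le NF$, also $\int_x^yg\lesssim L$.

On $[0,x]$, Lemma~\ref{lem:quartile} and \eqref{eq:y2} give
\[
\int_0^xg\lesssim F(x)\bigl(\Du(y)+y-x\bigr)\le2H_1(y)\Du(y)+\int_x^yF\lesssim L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:g} and Lemmas~\ref{lem:high} and~\ref{lem:low},
\begin{equation}\label{eq:final}
\Gamma\lesssim L+\max T\lesssim L+\max\Omega .
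\end{equation}
Apply Lemma~\ref{lem:rotation}. For $N=3$, note that $L\le3$, so $L\lesssim L^{2/3}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Optimal Asymmetric Disclosure with Uniform Values}\label{sec:uniform}

The priors of Section~\ref{sec:examples} were built to suit the partitions. We now fix the uniform prior.

\subsection{Two Bidders: A Square-Root Law}

With uniform values, the pools must be short near $0$ and $1$, and lengthening them pushes rival bids slightly into their interiors. The value of verification is quadratic in the depth of this intrusion. A fee $\kappa$ therefore lets successive pools grow by order $\sqrt\kappa$.

\begin{theorem}[Square-root law]\label{thm:uniform}
Let $F$ be uniform on $[0,1]$. As $\ku\downarrow0$, uniformly over cost functions,
\[
(1-o(1))\frac{\sqrt{2\kl}}6\le\Gamma_2(F,c)\le(1+o(1))\frac{\sqrt{2\ku}}6 .
\]
In particular, $\Gamma_2(F,c)\sim\sqrt{2\kappa}/6$ for $c(e)=\kappa e$ and for $c(e)=\kappa(e+e^2/2)$, while $\Gamma_2^{\rm sym}(F,c)\le2\kappa$.
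\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose $\kl>0$. Let $n$ be the least positive integer for which $\Delta=1/(n(n+2))$ is at most $\sqrt{8\kl}$. Cut $[0,1]$ at points $0=x_0<\dots<x_{2n+1}=1$ into gaps of lengths
\[
\Delta,\,2\Delta,\,\dots,\,n\Delta,\quad n\Delta,\quad n\Delta,\,\dots,\,2\Delta,\,\Delta .
\]
Put $x_{-1}=0$ and $x_{2n+2}=1$. For $0\le k\le2n+1$, give the pool $[x_{k-1},x_{k+1}]$ to bidder 1 if $k$ is odd and to bidder 2 if $k$ is even. Its mean is $x_k+\Delta/2$ for $k<n$, is $x_k$ for $k\in\{n,n+1\}$, and is $x_k-\Delta/2$ for $k>n+1$.

A pool of length $d$ therefore has at most one rival bid in its interior. That bid lies at distance $\Delta/2$ from an endpoint and comes from a pool of length at most $d$. By \eqref{eq:kernel},
\[
A_i\le d\cdot\frac{(\Delta/2)^2}{2d}=\frac{\Delta^2}8\le\kl ,
\]
so no verification is an equilibrium. When both values lie in one gap, the winner does not depend on their positions. A gap of length $\ell$ thus contributes $\ell^3/6$ to $\Lambda$, and
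\[
\Gamma=\Lambda\ge\frac{\Delta^3}3\sum_{k=1}^nk^3=(1+o(1))\frac\Delta{12}=(1+o(1))\frac{\sqrt{2\kl}}6 .
\]

\emph{Upper bound: an identity.} Fix any policy and equilibrium, and let $j$ denote the rival of $i$. Put $V_i=\int D_i=\frac12\E(v_i-B_i)^2$ and $I=\int D_1'D_2'$. Substituting $H_i=t-D_i'$ in \eqref{eq:L} and in $\Gamma=\Lambda=\int(H_1H_2-t^2)$ gives
\[
L_i=V_i+I,\qquad\Gamma=V_1+V_2+I .
\]
Hence $V_i=\Gamma-L_j\le\Gamma$, and
\[
3\Gamma-2L=\int_0^1W\,dt,\qquad\text{where }W=D_1+D_2-D_1'D_2' .
\]
The function $W$ has bounded variation on $\mathbb R$ and vanishes outside $[0,1]$. Let $\dot D_i$ be the average of the left and right limits of $D_i'$. On $[0,1]$ we have $dD_i'=dt-dH_i$, so the product rule gives $dW=\dot D_1\,dH_2+\dot D_2\,dH_1$. Moreover,
\[
-\Pr(B_i\le t<v_i)\le\dot D_i(t)\le\Pr(v_i<t\le B_i).
\]
Since $\int W\,dt=\int(\frac12-t)\,dW$, we obtain
\begin{equation}\label{eq:mistakes}
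3\Gamma-2L\le\sum_{i=1}^2\E\bigl[|B_j-\tfrac12|\,\one_{\mathcal E_i}\bigr],
\end{equation}
where
\[
\mathcal E_i=\{v_i<B_j\le B_i,\ B_j<\tfrac12\}\cup\{B_i\le B_j<v_i,\ B_j>\tfrac12\}.
\]

\emph{Upper bound: the order.} Put $\delta_i=|v_i-B_j|$ and $\eta=\sqrt{2\ku}$. The event $\mathcal E_i$ requires that bidder $i$ has not verified. Given this, her posterior $\mu$, and $B_j$, the expectation of $\delta_i\one_{\mathcal E_i}$ is at most $D_\mu(B_j)$ by \eqref{eq:kernel}. Jensen's inequality bounds both $\E|m(\mu)-\frac12|$ and $\E|B_j-\frac12|$ by $\frac14$. So \eqref{eq:interim} gives
\begin{equation}\label{eq:size}
\E[\delta_i\one_{\mathcal E_i}]\le\frac{\eta^2}2,\qquad
\E\bigl[|B_i-\tfrac12|\,\delta_i\one_{\mathcal E_i}\bigr]\le\frac{\eta^2}8 .
\end{equation}
Given $B_j$, the value $v_i$ is uniform and $\mathcal E_i$ confines it to one side of $B_j$. Hence
\begin{equation}\label{eq:near}
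\E\bigl[(1-\delta_i/\eta)_+\one_{\mathcal E_i}\mid B_j\bigr]\le\eta/2 .
\end{equation}
Since $1\le\delta_i/\eta+(1-\delta_i/\eta)_+$, these bounds give $\Pr(\mathcal E_i)\le\eta$. By \eqref{eq:mistakes} and $L\le\eta^2$, we get $V_i\le\Gamma=O(\eta)$.

\emph{Upper bound: the constant.} Use the pointwise inequality
\[
|B_j-\tfrac12|\le|B_j-\tfrac12|\,(1-\delta_i/\eta)_++|B_i-\tfrac12|\,\delta_i/\eta+|B_i-B_j| .
\]
By \eqref{eq:near} and \eqref{eq:size}, each of the first two terms has expectation at most $\eta/8$ on $\mathcal E_i$. For the third, put $\zeta=\eta^{1/3}$ and $\varepsilon=\eta^{1/9}$. For every $x$, Chebyshev's inequality gives
\[
\Pr(|B_j-x|\le\zeta)\le\Pr(|v_j-x|\le2\zeta)+2V_j/\zeta^2=O(\zeta).
\]
On $\mathcal E_i$ we have $|B_i-B_j|\le|B_i-v_i|$. By independence of the two bidders,
\begin{align*}
\E\bigl[|B_i-B_j|\one_{\mathcal E_i}\bigr]
&\le\varepsilon\Pr(\mathcal E_i)+\Pr(\mathcal E_i,\ \delta_i>\zeta)+\Pr(|B_i-v_i|>\varepsilon,\ \delta_i\le\zeta)\\
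&\le\varepsilon\eta+\frac{\eta^2}{2\zeta}+\frac{2V_i}{\varepsilon^2}\,O(\zeta)=O(\eta^{10/9}).
\end{align*}
Thus \eqref{eq:mistakes} gives $3\Gamma\le\eta/2+O(\eta^{10/9})$, with an absolute implied constant.
\end{proof}

\subsection{Three Bidders: Return to the Linear Rate}

The leading example in \citet{Tian2026} has three uniform bidders. There, asymmetry cannot lift the gain above the linear rate.

\begin{proposition}[Densities bounded above and below]\label{prop:density}
If $F$ has a density with $0<a\le f\le b$ on $[0,1]$, then $\Gamma_3(F,c)\le C\ku$, where $C$ depends only on $a$ and $b$.
\end{proposition}

\begin{proof}
Use the smoothing and notation of Section~\ref{sec:upper}, with $\varepsilon<1/2$, and let constants depend on $a$ and $b$. The smoothed density is at most $2b$ everywhere and at least $a$ on $[\varepsilon,1-\varepsilon]$. Since $D_i\ge0$ and $D_i''\le2b$ on $\mathbb R$, Taylor's formula gives $(D_i')^2\le4bD_i$. So $(M')^2+(M_0')^2\lesssim M$ almost everywhere.

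We next show that $\int_\tau^1w^2\le64L$. By \eqref{eq:L} and $\E[v_i\mid B_1,B_2,B_3]=B_i$,
\[
L=\sum_i\E\bigl[(Z_i-v_i)_+\one\{i\text{ wins}\}+(v_i-Z_i)_+\one\{i\text{ loses}\}\bigr].
\]
Let $t\ge\tau$. If $w(t)>0$, two bidders each satisfy $\Pr(v_i\le t<B_i)\ge w(t)$, and the third bids at most $t$ with probability at least $1/64$. When all three events occur, the winner has $v_i\le t<Z_i$. If $w(t)<0$, then in the same way some loser has $Z_i\le t<v_i$ with probability at least $w(t)^2/64$. Integrating over $t$ proves the claim.

Now \eqref{eq:median} and the Cauchy--Schwarz inequality give
\[
\int_\tau^1M\,dt\lesssim\varepsilon+L+\Bigl(L\int_\tau^1M\,dt\Bigr)^{1/2}.
\]
Hence $T\lesssim\int_\tau^1M\,dt\lesssim L+\varepsilon$. By \eqref{eq:final}, $\Gamma\lesssim L+\varepsilon$. Let $\varepsilon\to0$ and use $L\le3\ku$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A bidder values information only to the extent that rival bids fall inside her range of uncertainty. Under symmetric disclosure, a rival who receives the same signal bids in that range. Bidder-specific disclosure can move rival bids to its edges. If the seller selects the equilibrium and the prior is favorable, this lets her keep a fixed gain from two bidders however cheap verification becomes. When the first unit of effort is costly, she can keep a gain of order $\kappa^{2/3}$ from three bidders. From four bidders on, no prior and no policy yields more than order $\kappa$.

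The constants in Theorem~\ref{thm:upper} have not been optimized, and the proof gives constants that grow with $N$. The results do not say whether symmetric disclosure is exactly optimal with four or more bidders. They also leave open whether the bound $\kappa^{2/3}$ for three bidders is attained when $c'(0)=0$, as with quadratic costs.

\begin{thebibliography}{99}

\bibitem[Bergemann et~al.(2022)]{BHMSW2022}
Bergemann, D., T. Heumann, S. Morris, C. Sorokin, and E. Winter (2022). Optimal information disclosure in classic auctions. \emph{American Economic Review: Insights} 4(3), 371--388.

\bibitem[Bergemann and Pesendorfer(2007)]{BP2007}
Bergemann, D., and M. Pesendorfer (2007). Information structures in optimal auctions. \emph{Journal of Economic Theory} 137(1), 580--609.

\bibitem[Bergemann and V\"alim\"aki(2002)]{BV2002}
Bergemann, D., and J. V\"alim\"aki (2002). Information acquisition and efficient mechanism design. \emph{Econometrica} 70(3), 1007--1033.

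\bibitem[Blumrosen et~al.(2007)]{BNS2007}
Blumrosen, L., N. Nisan, and I. Segal (2007). Auctions with severely bounded communication. \emph{Journal of Artificial Intelligence Research} 28, 233--266.

\bibitem[Board(2009)]{Board2009}
Board, S. (2009). Revealing information in auctions: The allocation effect. \emph{Economic Theory} 38(1), 125--135.

\bibitem[Kos(2012)]{Kos2012}
Kos, N. (2012). Communication and efficiency in auctions. \emph{Games and Economic Behavior} 75(1), 233--249.

\bibitem[Liu et~al.(2026)]{LTWZ2026}
Liu, B., W. Tang, Z. Wang, and S. Zhang (2026). Private private information in second-price auction. arXiv:2604.24530.

\bibitem[Matyskov\'a and Montes(2023)]{MM2023}
Matyskov\'a, L., and A. Montes (2023). Bayesian persuasion with costly information acquisition. \emph{Journal of Economic Theory} 211, 105678.

\bibitem[Ozbek(2026)]{Ozbek2026}
Ozbek, K. (2026). Auction design with private priors and costly learning. arXiv:2611.04643.

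\bibitem[Pernoud and Gleyze(2024)]{PG2024}
Pernoud, A., and S. Gleyze (2024). How competition shapes information in auctions. Working paper.

\bibitem[Ravid et~al.(2022)]{RRS2022}
Ravid, D., A.-K. Roesler, and B. Szentes (2022). Learning before trading: On the inefficiency of ignoring free information. \emph{Journal of Political Economy} 130(2), 346--387.

\bibitem[Sorokin(2026)]{Sorokin2026}
Sorokin, C. (2026). Two-sided plausibility constraints in persuasion. arXiv:2610.13702.

\bibitem[Tian(2026)]{Tian2026}
Tian, G. (2026). Optimal information disclosure in classic auctions revisited: Endogenous information acquisition and costly verification. arXiv:2610.38263.

\end{thebibliography}

\end{document}
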